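\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[most]{tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\tcolorboxenvironment{theorem}{colback=gray!5,colframe=gray}
\tcolorboxenvironment{definition}{colback=white,colframe=black}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
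\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Orc}{\mathrm{Or}}
\newcommand{\Coin}{\mathrm{Coin}}
\newcommand{\esi}{\trianglelefteq}
\newcommand{\RepReg}{\ensuremath{\mathtt{RepReg}}}
\newcommand{\RepWrap}{\ensuremath{\mathtt{RepWrap}}}
\newcommand{\RepCB}{\ensuremath{\mathtt{RepSquareCB}}}
\newcommand{\algc}[1]{\hfill$\triangleright$ {\footnotesize #1}}

\title{Replicable Bandits with Regression Oracles:\\ A Black-Box Reduction and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study replicable bandits with general reward models. Here $\rho$-replicability means that rerunning the learner with the same seed on fresh rewards changes its actions with probability at most $\rho$. Known algorithms are designed for one model at a time, mainly multi-armed and (generalized) linear bandits. We show that an ordinary online regression oracle is enough. Our forecaster \RepReg{} turns any oracle with square-loss regret $R$ into a $\rho$-replicable one with cumulative error $\tO(R^3/\rho^2)$, using polynomially many oracle calls. On top of it, \RepWrap{} makes an arbitrary bandit algorithm replicable without inspecting it. For contextual bandits with $K$ actions, adversarial contexts and a finite reward class $\cF$, we prove that the worst-case minimax regret under replicability is $\widetilde\Theta\big(\min\{T,\sqrt{KT\log^3|\cF|}/\rho\}\big)$. Replicability therefore cubes the complexity of the class, and our reduction is optimal up to logarithmic factors. For nonparametric classes it changes the exponent of the horizon: with Lipschitz rewards on $[0,1]^d$, the minimax regret rises from $T^{\frac{d+1}{d+2}}$ to $\widetilde\Theta\big(T^{\frac{3d+1}{3d+2}}\rho^{-\frac{2}{3d+2}}\big)$. All upper bounds allow the contexts to adapt to the learner's past actions.
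\end{abstract}

\section{Introduction}
\label{sec:intro}

An adaptive experiment decides what to measure by looking at noisy outcomes, so a repetition of the experiment usually measures something else. Replicability, as defined by \citet{impagliazzo}, rules this out: once the random seed is fixed, the behavior of the algorithm should with high probability not depend on the sample. In offline statistics the cost of this requirement is by now well studied. There are general conversions from other notions of stability \citep{bun}, sharp bounds for mean estimation \citep{hopkins}, and composition theorems \citep{banihashem}.

The theory of replicable bandits has grown one model at a time. \citet{esfandiari} and \citet{komiyama} gave elimination algorithms for multi-armed and linear bandits, and \citet{debcost} found the worst-case dependence of gap-dependent regret on the number of arms. Constrained bandits \citep{bollini}, dueling bandits \citep{debduel} and full-information online learning \citep{ahmadi} have their own algorithms. Our starting point is \citet{debucb}, who made optimism replicable by rounding a ridge estimate at determinant-triggered times. They obtained regret $\tO(d^3\sqrt T/\rho)$ for linear and generalized linear bandits with obliviously chosen action sets. They asked whether replicability extends to general non-linear contextual bandits, and to adaptive adversaries.

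Without replicability, the non-linear problem reduces to online regression. An oracle with regret $R$ gives bandit regret $\cO(\sqrt{KTR})$ \citep{foster}. Such an oracle has no parameter vector to round and no design matrix to signal when to update, so the methods above do not apply to it. In this paper we make an arbitrary oracle replicable, and we determine the price of doing so up to logarithmic factors.

Our \textbf{main contributions} are the following.
\begin{enumerate}
\item \textbf{Online Regression:} \RepReg{} (Algorithm~\ref{alg:reg}) converts any online regression oracle with regret $R$ into a $\rho$-replicable forecaster with cumulative squared error $\cO(R^3\log^3T/\rho^2)$ (Theorem~\ref{thm:reg}). It tolerates misspecification and adaptively chosen queries.
\item \textbf{Arbitrary Bandit Algorithms:} \RepWrap{} (Algorithm~\ref{alg:wrap}) makes any bandit algorithm replicable by feeding it simulated rewards, and it inherits the algorithm's high-probability regret bound (Theorem~\ref{thm:wrap}). With unmodified LinUCB it gives regret $\tO(d^2\sqrt T/\rho)$. This is a factor $d$ better than the bound of \citet{debucb}, and it holds for adaptive action sets.
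\item \textbf{Contextual Bandits:} \RepCB{} has regret $\tO(\sqrt{KTR^3}/\rho)$ for every class that has an oracle (Theorem~\ref{thm:cb}). For a class with metric entropy $\cO(\varepsilon^{-p})$, its regret is $\tO\big(\sqrt K\,T^{\frac{3p+1}{3p+2}}\rho^{-\frac2{3p+2}}\big)$.
\item \textbf{Lower Bounds:} We prove matching lower bounds for finite classes, jointly in $K$, $T$, $\rho$ and $\log|\cF|$, and for Lipschitz classes, in $T$ and $\rho$ (Theorem~\ref{thm:lb} and Corollary~\ref{cor:minimax}). They hold for a fixed and known context sequence, and they show that $R^3/\rho^2$ cannot be improved.
\end{enumerate}

\textbf{Related Techniques.} Several ingredients come from earlier work. Splitting data among teachers whose aggregate trains a student is a device from differential privacy \citep{nissim,papernot,bassily}. So is updating a public hypothesis only when it errs \citep{hardt}. Rounding on a shifted grid is the basic tool of \citet{impagliazzo}, and \citet{debduel} also compare executions with a noiseless reference execution. Combining one learner per accuracy scale appears in \citet{daskalakis}. Our lower bound uses the principle, due to \citet{banihashem}, that replication failures add up over problems solved in sequence. Its single-context step adapts arguments of \citet{impagliazzo}, \citet{komiyama} and \citet{debcost}. The new steps in the upper bound are a way to extract a mistake bound at every scale from a black-box oracle, and an update rule whose instability is controlled by the variance of the teachers alone.

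\section{Preliminaries}
\label{sec:prelim}

\textbf{Contextual Bandits.} In round $t\in[T]$ the learner sees a context $x_t$, which determines a set $A(x_t)$ of available actions. It plays $a_t\in A(x_t)$ and receives a reward $r_t\in[-1,1]$. The reward distribution may depend on earlier contexts, actions and rewards, but its mean is $f^\star(x_t,a_t)$ for an unknown function $f^\star$. The regret is
\[
\Reg(T):=\sum_{t=1}^T\Big(\sup_{a\in A(x_t)}f^\star(x_t,a)-f^\star(x_t,a_t)\Big).
\]
An adversary chooses $x_t$ as a function of $a_1,\dots,a_{t-1}$ and a seed of its own. A sequence of action sets fixed in advance, as in \citet{debucb}, is a special case. The adversary does not see the rewards. If it did, it could offer disjoint action sets after different rewards, and no learner would be replicable.

\textbf{Online Regression.} A \emph{query} is a pair $u=(x,a)$. In round $t$ a \emph{client} presents a menu $U_t$ of at most $K$ queries, and a \emph{forecaster} announces $\widehat f_t(u)\in[-1,1]$ for each $u\in U_t$. The client then picks $u_t\in U_t$, and the forecaster receives a reward $r_t$ as above, with mean $\mu_t:=f^\star(u_t)$. The client's choices are functions of the announced forecasts and a seed of its own. The error of the forecaster is
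\[
\Err(T):=\sum_{t=1}^T\big(\widehat f_t(u_t)-\mu_t\big)^2 .
\]

\textbf{Replicability.} The seeds of different parties are independent of each other, and each seed is reused when the experiment is repeated.

\begin{definition}[\textbf{Replicability}]
Consider two runs on the same instance with the same seeds and independently drawn rewards. A bandit algorithm is $\rho$-replicable if, for every adversary, the two action sequences are equal with probability at least $1-\rho$. A forecaster is $\rho$-replicable if, for every client, the two sequences of forecasts are equal with probability at least $1-\rho$.
\end{definition}

As in earlier work on bandits, replicability is required on the instances of the model under study. Throughout, $c,C,C_0,C_1$ are positive absolute constants, and $\tO$ hides logarithmic factors. For $v\in[-1,1]$, we write $\Coin(v)$ for the distribution on $\{-2,2\}$ with mean $v$. Both of its probabilities lie in $[1/4,3/4]$.

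\section{Replicable Online Regression}
\label{sec:reg}

We access the reward model only through a square-loss oracle of the kind used by \citet{foster}.

\begin{assumption}[\textbf{Regression oracle}]
\label{asmp:oracle}
We are given $R\ge1$, $\varepsilon\in(0,1/2]$, and a deterministic online algorithm for a class $\cF$ of $[-1,1]$-valued functions. On every sequence of at most $n:=\lceil R/\varepsilon^2\rceil$ examples $(u_i,y_i)$ with $y_i\in\{-2,2\}$, its predictions $\widetilde y_i$ satisfy
\[
\sum_i(\widetilde y_i-y_i)^2-\inf_{f\in\cF}\sum_i(f(u_i)-y_i)^2\le R .
\]
Moreover, some $f^\dagger\in\cF$ satisfies $\|f^\dagger-f^\star\|_\infty\le\varepsilon$.
\end{assumption}

For a finite class with $|\cF|\ge2$, exponential weights gives $R=18\ln|\cF|$ at every horizon. For linear functions with features and parameter in the unit ball of $\mathbb R^d$, the Vovk--Azoury--Warmuth forecaster gives $R=1+4d\ln(1+T/d)$ up to horizon $T$ \citep[Chapters 3 and 11]{cbl}. We write $\Orc(D,u)$ for the prediction at $u$ after the oracle has read the list $D$ of examples. Here the oracle is restarted after every $n$ examples, and its prediction is clipped to $[-1,1]$.

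\RepReg{} runs two groups of copies of the oracle. The $B$ \emph{teachers} split the real data at random. Their average prediction $g_t$ has total variance only $\cO(R)$, but it is never announced. The $J$ \emph{students} produce the forecasts and see only synthetic data. Student $j$ is responsible for accuracy $h_j=2^{-j}$. When it is far from $g_t$, it is updated with a small probability, using $h_j^{-2}$ synthetic labels whose mean is a rounded value of $g_t$.

Every update risks a divergence between two runs, so there must be few of them. A regret bound does not ensure this by itself. A prediction that is wrong by $h_j$ costs the oracle only $h_j^2$, and the oracle may change its prediction immediately afterwards. We therefore ask what the oracle would predict if it were trained on its own opinions. A \emph{rollout} of length $m$ from $(D,u)$ works on a scratch copy of $D$. For $i=1,\dots,m$, it computes $\widehat y_i=\Orc(D,u)$ and appends $(u,y_i)$ with $y_i\sim\Coin(\widehat y_i)$. It returns $\frac1m\sum_i\widehat y_i$. We show that if the median rollout of length $h_j^{-2}$ is wrong by more than $h_j$, then an update costs the oracle a constant amount of regret. Each student is thus updated only $\cO(R)$ times.

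The parameters are
\begin{gather*}
J:=\lceil\log_2(1/\varepsilon)\rceil,\qquad
B:=\Big\lceil\max\Big\{\frac{C_0J^2R^2}{\rho^2},\frac{T\varepsilon^2}{R}\Big\}\Big\rceil,\qquad M:=\lceil700R\rceil,\\
h_j:=2^{-j},\qquad m_j:=4^j,\qquad p_j:=\frac1{Bm_j},\qquad \phi(z):=\big(\min\{1,(z-2)_+\}\big)^2,
\end{gather*}
and $N$ is the least odd integer with $N\ge18\ln(2KT)$. Every random draw in Algorithm~\ref{alg:reg} reads its own preassigned part of the seed.

\begin{algorithm}[t]
\caption{Replicable Online Regression (\RepReg)}
\label{alg:reg}
\begin{algorithmic}[1]
\STATE Create empty teacher lists $D_1,\dots,D_B$ and empty student lists $S_1,\dots,S_J$
\FOR{$t=1,\dots,T$}
\FOR{$u\in U_t$}
\STATE $w_0\gets0$
\FOR{$j=1,\dots,J$}
\STATE $s_{t,j}(u)\gets$ median of $N$ independent rollouts of length $m_j$ from $(S_j,u)$
\STATE $w_j\gets$ the point of $[w_{j-1}-9h_j,\,w_{j-1}+9h_j]$ closest to $s_{t,j}(u)$ \algc{Combine scales}
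\ENDFOR
\STATE Announce $\widehat f_t(u)\gets w_J$
\ENDFOR
\STATE Receive $u_t$; set $g_{t,b}\gets\Orc(D_b,u_t)$ and $g_t\gets\frac1B\sum_{b=1}^Bg_{t,b}$ \algc{Teacher average}
\FOR{$j=1,\dots,J$}
\STATE $\phi_{t,j}\gets\phi\big(|s_{t,j}(u_t)-g_t|/h_j\big)$; draw $\xi_{t,j}\sim\mathrm{Unif}[0,1]$ \label{line:phi}
\IF{$\xi_{t,j}<p_j\phi_{t,j}$}
\STATE Round $g_t$ to the nearest point of a uniformly shifted grid of width $h_j/6$, and clip the result to $[-1,1]$ to get $v$ \label{line:round}
\STATE Append to $S_j$ $m_j$ examples $(u_t,y)$ with independent $y\sim\Coin(v)$ \algc{Update}
\STATE If this is the $M$-th update since $S_j$ was last empty, empty $S_j$ \algc{Reset}
\ENDIF
\ENDFOR
\STATE Draw $I_t\sim\mathrm{Unif}[B]$; receive $r_t$; draw $z_t\sim\Coin(r_t)$; append $(u_t,z_t)$ to $D_{I_t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next theorem is our main technical result. It is proved in Appendix~\ref{app:reg}.

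\begin{theorem}[\textbf{Replicability and Error of \RepReg}]
\label{thm:reg}
There are absolute constants $C_0,C_1\ge1$ such that the following holds under Assumption~\ref{asmp:oracle}, for every $\rho\in(0,1)$. Put
\begin{equation}
\label{eq:E}
\cE:=C_1\Big(\frac{J^3R^3}{\rho^2}+JT\varepsilon^2\Big).
\end{equation}
Then \RepReg{} is $\rho$-replicable, and for every client and every $\delta\in(0,1)$,
\[
\E[\Err(T)]\le\cE,\qquad \Prob\big(\Err(T)>\cE\ln(e/\delta)\big)\le\delta .
\]
\end{theorem}

\begin{remark}[\textbf{Realizable case}]
\label{rem:real}
Suppose $f^\star\in\cF$ and the oracle has regret $R\le T/4$ up to horizon $T$. Taking $\varepsilon=\sqrt{R/T}$ gives $\cE=\cO(R^3\log^3T/\rho^2)$. More generally, suppose the regret $R(n)\ge1$ at horizon $n$ is $o(n)$. Taking $\varepsilon^2=R(n)/n$, with $n$ growing slowly in $T$, gives $\cE=o(T)$. So every class that admits a no-regret oracle can be learned online replicably.
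\end{remark}

\begin{remark}[\textbf{Computation}]
A round uses $B+\cO(KN/\varepsilon^2)$ evaluations of $\Orc$. In all our applications $1/\varepsilon^2=\cO(T)$. If $B>T$, the constant forecast $0$ already has error $\cO(\cE)$. The overhead is therefore polynomial in $K$ and $T$.
\end{remark}

\begin{remark}[\textbf{Unbounded noise}]
Rewards are used only to draw the labels $z_t$. If the noise is conditionally $\sigma$-sub-Gaussian, we can divide the rewards by $L=1+\cO(\sigma\sqrt{\log(eT/\eta)})$ and clip them to $[-1,1]$. Clipping moves each conditional mean by at most $\eta/T$, so it moves the law of a run by at most $\eta$ in total variation. Given an oracle for $\cF/L$, our replicability and high-probability guarantees then hold with failure probabilities increased by at most $2\eta$ and regret multiplied by $L$.
\end{remark}

\section{Replicable Bandits from Arbitrary Algorithms}
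\label{sec:wrap}

A replicable forecaster can serve as a simulator of the environment, and any algorithm trained on that simulator is replicable. By a \emph{base algorithm} $\cA$ we mean any rule that maps a history of (context, action, reward) triples and a current context to a distribution over the available actions.

\begin{definition}[\textbf{Base guarantee}]
A base algorithm is $(H,\Gamma,\delta_0)$-good for $f^\star$ if the following holds. When rewards are $f^\star(x,a)$ plus independent standard Gaussian noise, and contexts are chosen by any adversary that sees the whole past, its regret over $H$ rounds exceeds $\Gamma$ with probability at most $\delta_0$.
\end{definition}

\RepWrap{} plays what $\cA$ recommends, but lets $\cA$ learn only from a random fraction $q$ of the rounds. On these rounds the simulator's total squared error is about $q\cE$. If $\cA$ is run at confidence level about $e^{-q\cE}$, its guarantee survives that error.

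\begin{algorithm}[t]
\caption{Replicable Wrapper (\RepWrap)}
\label{alg:wrap}
\begin{algorithmic}[1]
\REQUIRE Base algorithm $\cA$, rate $q\in(0,1]$, an instance of \RepReg{} with $K=1$
\STATE $\mathcal H\gets$ empty history
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$ and draw $a_t\sim\cA(\mathcal H,x_t)$
\STATE Give \RepReg{} the single query $u_t=(x_t,a_t)$ and obtain $\widehat f_t(u_t)$
\STATE Play $a_t$ and pass the reward $r_t$ to \RepReg \algc{$\cA$ never sees $r_t$}
\STATE With probability $q$, draw $\widetilde r_t\sim\mathcal N(\widehat f_t(u_t),1)$ and append $(x_t,a_t,\widetilde r_t)$ to $\mathcal H$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Replicability and Regret of \RepWrap}]
\label{thm:wrap}
Under Assumption~\ref{asmp:oracle}, \RepWrap{} is $\rho$-replicable for every base algorithm $\cA$. Fix $\delta\in(0,1)$, and put $\lambda:=\ln(e/\delta)$, $q:=R/\cE$ and $H:=\lceil2qT+\lambda\rceil$. If $\cA$ is $(H,\Gamma,e^{-8R\lambda})$-good for $f^\star$, then with probability at least $1-5\delta$,
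\[
\Reg(T)\le\frac{2\Gamma+4\lambda}{q}.
\]
\end{theorem}

The action sets may be infinite. In the realizable case $1/q=\tO(R^2/\rho^2)$, so a guarantee of order $\sqrt H$ at the stated confidence level is inflated by a factor $\tO(R/\rho)$. The theorem and the following example are proved in Appendix~\ref{app:wrap}.

\begin{corollary}[\textbf{Linear bandits}]
\label{cor:lin}
Let $f^\star(x,a)=\langle a,\theta^\star\rangle$, where $\theta^\star$ and the compact sets $A(x)$ lie in the unit ball of $\mathbb R^d$. Then \RepWrap{} with LinUCB as its base algorithm is $\rho$-replicable and has regret $\tO(d^2\sqrt T/\rho)$ with probability at least $1-5\delta$.
\end{corollary}

\begin{remark}[\textbf{Comparison with Prior Work}]
The bound of \citet{debucb} is $\tO(d^3\sqrt T/\rho)$ and assumes an oblivious adversary. Corollary~\ref{cor:lin} improves on both points, although the reduction makes no use of linearity. We do not claim that $d^2$ is optimal for this particular class.
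\end{remark}

\section{Replicable Contextual Bandits}
\label{sec:cb}

Now suppose that $|A(x)|\le K$ for every context. In this case we can use the forecasts directly, through inverse gap weighting \citep{abe,foster}. In round $t$, \RepCB{} gives \RepReg{} the menu $\{(x_t,a):a\in A(x_t)\}$ and computes the estimated gaps $\widehat\Delta_t(a):=\max_{a'}\widehat f_t(x_t,a')-\widehat f_t(x_t,a)$. It uses its seed to draw $a_t$ from
\[
\pi_t(a):=\frac1{\kappa_t+\gamma\widehat\Delta_t(a)},\qquad \gamma:=\sqrt{2KT/\cE},
\]
where $\kappa_t\in[1,K]$ makes $\pi_t$ sum to one. It then passes $u_t=(x_t,a_t)$ and $r_t$ to \RepReg.

\begin{theorem}[\textbf{Replicability and Regret of \RepCB}]
\label{thm:cb}
Under Assumption~\ref{asmp:oracle}, \RepCB{} is $\rho$-replicable and $\E[\Reg(T)]\le2\sqrt{2KT\cE}$. In particular:
\begin{enumerate}
\item[(a)] If $f^\star$ lies in a known finite class $\cF$ with $|\cF|\ge2$, and $T\ge4$, then
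\[
\E[\Reg(T)]\le C\,\frac{\sqrt{KT}\,(\ln|\cF|\,\ln T)^{3/2}}{\rho}.
\]
\item[(b)] If $f^\star$ lies in a known class that has sup-norm $\varepsilon$-covers of log-size $\cO(\varepsilon^{-p})$, and $\rho^2T\ge2^{3p+2}$, then
\[
\E[\Reg(T)]=\cO\Big(\sqrt K\;T^{\frac{3p+1}{3p+2}}\rho^{-\frac2{3p+2}}\ln^{3/2}T\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cb}.

\begin{remark}[\textbf{Parametric classes}]
Suppose the rewards depend on $d$ bounded parameters in a Lipschitz way, as in generalized linear models or neural networks with bounded weights. Exponential weights on a $T^{-1/2}$-cover has $R=\tO(d)$, so the regret is $\tO(d^{3/2}\sqrt{KT}/\rho)$. No lower bound on the derivative of a link function is needed. This particular oracle takes time exponential in $d$.
\end{remark}

\section{Lower Bounds}
\label{sec:lb}

The hard instances present $m$ contexts one after another, each for $\lfloor T/m\rfloor$ consecutive rounds. Any remaining rounds repeat the last context. The learner must act on one context before it has any data on the next, so it can afford a failure probability of only about $\rho/m$ on each. At that level one context costs regret of order $(m/\rho)\sqrt{KT/m}$, and $m$ contexts cost $\sqrt{KTm^3}/\rho$.

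For $\Delta>0$ and an integer $G\ge1$, let $\cF_{m,\Delta,G}$ consist of the following functions on $[m]\times[K]$. In each context at most one action has a nonzero mean, and that mean lies in $\{\Delta/G,2\Delta/G,\dots,\Delta\}$. Rewards are independent and take the values $\pm1$.

\begin{theorem}[\textbf{Regret Lower Bound}]
\label{thm:lb}
Let $K\ge2$, $\rho\in(0,1/2]$ and $42\le m\le T$. Put $G:=\lfloor m/(84\rho)\rfloor$ and let
\[
0<\Delta\le\min\Big\{\frac12,\ \frac1{672\rho}\sqrt{\frac{Km^3}{T}}\Big\}.
\]
On the context sequence above, every algorithm that is $\rho$-replicable on $\cF_{m,\Delta,G}$ has $\E[\Reg(T)]\ge T\Delta/432$ for some $f^\star\in\cF_{m,\Delta,G}$.
\end{theorem}

Let $\mathfrak M_\rho(\cF)$ be the infimum, over $\rho$-replicable algorithms, of the worst expected regret over $f^\star\in\cF$, reward distributions and adversaries. Theorems~\ref{thm:cb} and~\ref{thm:lb} determine it in the following two cases. The proofs are in Appendix~\ref{app:lb}.

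\begin{corollary}[\textbf{Minimax regret}]
\label{cor:minimax}
Let $\rho\in(0,1/2]$, $K\ge2$ and $T\ge42$.
\begin{enumerate}
\item[(a)] If $L\ge42\ln(KT/\rho)$, then, with the supremum taken over classes with $K$ actions,
\[
c\min\Big\{T,\frac{\sqrt{KTL^3}}{\rho\ln^{3/2}(KT/\rho)}\Big\}
\le\sup_{\ln|\cF|\le L}\mathfrak M_\rho(\cF)\le
C\min\Big\{T,\frac{\sqrt{KTL^3}\,\ln^{3/2}T}{\rho}\Big\}.
\]
\item[(b)] Fix $d$. Let $\cF$ consist of all $f:[0,1]^d\times\{1,2\}\to[-1,1]$ that are $1$-Lipschitz in the context for the $\ell_\infty$ norm. If $\rho^2T$ exceeds a constant depending on $d$, then
\[
\mathfrak M_\rho(\cF)=\widetilde\Theta\Big(T^{\frac{3d+1}{3d+2}}\rho^{-\frac2{3d+2}}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{remark}[\textbf{Price of Replicability}]
Without replicability the two rates are $\sqrt{KTL}$ \citep{foster} and $T^{\frac{d+1}{d+2}}$ \citep{slivkins}, up to logarithmic factors. Replicability replaces $L$ by $L^3/\rho^2$, and for constant $\rho$ it replaces $d$ by $3d$. The ratio in the first case is $L/\rho$, so the inflation factor $R/\rho$ of \RepWrap{} is unavoidable in general.
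\end{remark}

\begin{remark}[\textbf{Optimality of \RepReg}]
The proof of Theorem~\ref{thm:cb} applies to any $\rho$-replicable forecaster. Take $K=2$ and the largest $\Delta$ allowed in Theorem~\ref{thm:lb}. It follows that every such forecaster has worst-case expected error $\Omega(\min\{T,m^3/\rho^2\})$ on $\cF_{m,\Delta,G}$. This class has an oracle with $R=\cO(m\log(m/\rho))$. So the term $R^3/\rho^2$ in Theorem~\ref{thm:reg} is optimal up to logarithmic factors, even among forecasters that know the class and have unlimited computation.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Replicability in stochastic bandits can be handled once, at the level of online regression. Any oracle can be made replicable at the cost of cubing its regret, and this cost is necessary in general. The reduction gives the minimax regret of replicable contextual bandits for finite and Lipschitz classes, and it lets existing bandit algorithms be used unchanged.

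Some questions remain. Our bounds match only up to logarithmic factors, and for particular classes the price may be less than cubic. It would be useful to characterize it class by class. We also follow \citet{debucb} in letting both runs face the same source of contexts with the same seed. If each run draws fresh contexts, one can only ask that the policies agree, and our results do not cover that model.

\appendix

\section{Replicable Online Regression Proof}
\label{app:reg}

The lemmas of this appendix use only that $B\ge T\varepsilon^2/R$. Their constants therefore do not depend on $C_0$.

\subsection{Concentration}

Following \citet{koolen}, we write $X\esi Y$ if $\E\exp((X-Y)/c)\le1$ for some absolute constant $c>0$. This implies $\E X\le\E Y$ and $\Prob(X>Y+cs)\le e^{-s}$. By convexity of the exponential, the following operations are valid, with no independence required:
\begin{itemize}
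\item adding or chaining a bounded number of such relations;
\item multiplying a relation by a number between $0$ and an absolute constant;
\item averaging any number of relations that hold with the same $c$.
\end{itemize}

\begin{lemma}[\textbf{Bounded sums}]
\label{lem:sum}
Let $X_1,\dots,X_k\in[0,c]$ be adapted to a filtration, and let $\bar X_i$ be the conditional mean of $X_i$ given the past. Then $\sum_iX_i\esi2\sum_i\bar X_i$ with constant $c$, and $\sum_i\bar X_i\esi2\sum_iX_i$ with constant $2c$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $e^{(X_i-2\bar X_i)/c}$ and $e^{(\bar X_i-2X_i)/(2c)}$ have conditional mean at most one. Multiply over $i$ and use the tower rule.
\end{proof}

\begin{lemma}[\textbf{The oracle on random labels}]
\label{lem:oracle}
Suppose a bounded random number $\nu$ of examples $(u_i,y_i)$ are appended to an initially empty list. Suppose the decision to append, the query $u_i$ and a number $v_i\in[-1,1]$ are determined by the past, and that $y_i\sim\Coin(v_i)$ given the past. Let $\widehat y_i$ be the value of $\Orc$ at $u_i$ just before example $i$ is appended. Then
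\[
\sum_{i\le\nu}(\widehat y_i-v_i)^2\ \esi\ 2R+\sum_{i\le\nu}\Big(8\varepsilon^2+6\big(f^\star(u_i)-v_i\big)^2\Big).
\]
\end{lemma}

\begin{proof}
Let $\widetilde y_i$ be the unclipped prediction. Put $d_i:=\widetilde y_i-f^\dagger(u_i)$, $P:=\sum_i(\widetilde y_i-v_i)^2$ and $Q:=\sum_i(f^\dagger(u_i)-v_i)^2$. With restarts, the regret against $f^\dagger$ is at most $R\lceil\nu/n\rceil\le R+\varepsilon^2\nu$. Expanding the squares gives
\[
P-Q\le R+\varepsilon^2\nu+2\sum_id_i(y_i-v_i).
\]
By Hoeffding's lemma, $\exp(d_i(y_i-v_i)/16-d_i^2/128)$ has conditional mean at most one. Therefore $2\sum_id_i(y_i-v_i)\esi\frac14\sum_id_i^2\le(P+Q)/2$, which gives $P\esi2R+2\varepsilon^2\nu+3Q$. Finally, $Q\le2\varepsilon^2\nu+2\sum_i(f^\star(u_i)-v_i)^2$, and clipping can only decrease $P$.
\end{proof}

\subsection{Teachers and Students}

\begin{lemma}[\textbf{Teacher error}]
\label{lem:teacher}
For any rule that chooses $u_t$ from the past,
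\[
\frac1B\sum_t(g_t-\mu_t)^2\ \le\ \frac1{B^2}\sum_{b=1}^B\sum_t(g_{t,b}-\mu_t)^2\ \esi\ 36R .
\]
\end{lemma}

\begin{proof}
The first inequality is Jensen's. For the second, fix $b$ and let $\nu_b$ be the number of rounds with $I_t=b$. The index $I_t$ is drawn after $u_t$ and $g_{t,b}$ are determined. Since $\Coin(v)$ is affine in $v$, the label $z_t$ has law $\Coin(\mu_t)$ given the past and $I_t$. We apply Lemma~\ref{lem:sum}, then Lemma~\ref{lem:oracle}, then Lemma~\ref{lem:sum} again:
\[
\frac1B\sum_t(g_{t,b}-\mu_t)^2\esi2\sum_{t:I_t=b}(g_{t,b}-\mu_t)^2\esi4R+16\varepsilon^2\nu_b\esi4R+\frac{32\varepsilon^2T}B\le36R .
\]
Now average over $b$.
\end{proof}

Let $Y$ be the output of one rollout of length $m$ from $(D,u)$. We call a number $s$ \emph{central} for $(D,u,m)$ if $\Prob(Y\le s)>1/3$ and $\Prob(Y\ge s)>1/3$.

\begin{lemma}[\textbf{Rollouts}]
\label{lem:rollout}
Fix $D$, $u$ and $m=h^{-2}$.
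\begin{enumerate}
\item[(i)] The median of $N$ independent rollouts is central with probability at least $1-2e^{-N/18}$.
\item[(ii)] Let $s$ be central, and let $v\in[-1,1]$ satisfy $|s-v|>h$. Append to $D$ $m$ examples with query $u$ and independent $\Coin(v)$ labels. Then the predictions $\widehat y_i$ of $\Orc$ on these examples satisfy $\ell:=\E\sum_{i=1}^m(\widehat y_i-v)^2>1/6$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set $\{s:\Prob(Y\le s)\le1/3\}$ is a lower half-line, and $Y$ falls in it with probability at most $1/3$. If it contains the median, it contains more than half of the $N$ rollouts. By Hoeffding's inequality this has probability at most $e^{-N/18}$. The other side is symmetric.

(ii) Let $\Prob_v$ be the law of $m$ independent $\Coin(v)$ labels, and let $\Q$ be the law of the labels in a rollout. Under both laws, $Y=\frac1m\sum_i\widehat y_i$ is the same function of the labels. Let $E:=\{|Y-v|>h\}$. Since $s$ is central, $\Q(E)>1/3$. By the inequalities of Markov and Jensen, $\Prob_v(E)\le\ell/(mh^2)=\ell$.

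Bounding KL divergence by $\chi^2$ divergence gives, for $w\in[-1,1]$,
\[
\mathrm{KL}\big(\Coin(v)\,\|\,\Coin(w)\big)\le\frac{(v-w)^2/16}{3/16}=\frac{(v-w)^2}3 .
\]
The chain rule then gives $\mathrm{KL}(\Prob_v\|\Q)\le\ell/3$. By Pinsker's inequality, $1/3<\Q(E)\le\ell+\sqrt{\ell/6}$. This forces $\ell>1/6$.
\end{proof}

We will also run the students with another sequence in place of $g_t$. A \emph{guide} is any sequence $\gamma_t\in[-1,1]$ such that $\gamma_t$ is determined by what has happened up to the choice of $u_t$.

\begin{lemma}[\textbf{Few updates}]
\label{lem:student}
Run Algorithm~\ref{alg:reg} with a guide $\gamma_t$ in place of $g_t$ in Lines~\ref{line:phi} and~\ref{line:round}. Put $\Psi:=\frac1{BR}\sum_t(\gamma_t-\mu_t)^2$. Then for every $j\in[J]$,
\[
\frac1R\sum_tp_j\phi_{t,j}\ \esi\ C(1+\Psi).
\]
\end{lemma}

\begin{proof}
Fix $j$ and write $h,m,p$ for $h_j,m_j,p_j$. An \emph{epoch} is a period between resets of $S_j$. It is \emph{complete} if it contains $M$ updates.

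\textbf{Step 1: Assign a cost to each update.} Let $\chi_t$ be the indicator that $s_{t,j}(u)$ fails to be central for some $u\in U_t$. By Lemma~\ref{lem:rollout}(i), its conditional mean is at most $2Ke^{-N/18}\le1/T$. An update in round $t$ is assigned the cost
\[
c_t:=\min\Big\{1,\ \frac mR\big((\gamma_t-\mu_t)^2+\varepsilon^2\big)+\chi_t\Big\}.
\]
This number is known before $\xi_{t,j}$ is drawn, and the update has conditional probability at most $p=1/(Bm)$. Two applications of Lemma~\ref{lem:sum} give
\begin{equation}
\label{eq:cost}
\sum_{t:\text{ update}}c_t\ \esi\ 2\sum_tpc_t\ \le\ 2\Psi+\frac{2T\varepsilon^2}{BR}+2\sum_t\chi_t\ \esi\ 2\Psi+6 .
\end{equation}

\textbf{Step 2: An epoch is unlikely to complete at low cost.} Condition on the past at the start of an epoch. Call an update of this epoch \emph{counted} if the total cost of the epoch up to and including that update is less than one. Let $L$ be the number of counted updates. They form an initial segment of the epoch, and whether an update is counted is known before its labels are drawn.

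At a counted update we have $\chi_t=0$, $|s_{t,j}(u_t)-\gamma_t|>2h$ and $|v-\gamma_t|\le h/12$. So Lemma~\ref{lem:rollout}(ii) applies, and the update adds more than $1/6$ in conditional expectation to $\sum_i(\widehat y_i-v_i)^2$. We also have
\[
6m(\mu_t-v)^2\le12m(\gamma_t-\mu_t)^2+12m\frac{h^2}{144}=12m(\gamma_t-\mu_t)^2+\frac1{12}.
\]
Applying Lemma~\ref{lem:oracle} to the examples of the counted updates yields
\[
\frac{\E L}6\le2R+12\,\E\sum_{t\text{ counted}}m\big((\gamma_t-\mu_t)^2+\varepsilon^2\big)+\frac{\E L}{12}\le14R+\frac{\E L}{12}.
\]
The last step holds because the counted costs sum to less than one. Hence $\E L\le168R$. Call an epoch \emph{cheap} if it is complete and its total cost is less than one. A cheap epoch has $L=M\ge700R$. By Markov's inequality, each epoch is cheap with conditional probability at most $1/4$.

\textbf{Step 3: Count the epochs.} Let $Z$ be the number of complete epochs and $Z_0$ the number of cheap ones. At most $Z+1$ epochs begin. Lemma~\ref{lem:sum}, in the filtration indexed by epochs, gives $Z_0\esi(Z+1)/2$. Every other complete epoch costs at least one, so \eqref{eq:cost} gives $Z-Z_0\esi2\Psi+6$. Adding and rearranging, we get $Z\esi4\Psi+13$.

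There are at most $M(Z+1)$ updates, and the conditional probability of an update in round $t$ is $p\phi_{t,j}$. One more application of Lemma~\ref{lem:sum} gives
\[
\frac1R\sum_tp\phi_{t,j}\esi\frac{2M}R(Z+1)\le1402(Z+1)\esi C(1+\Psi).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}

\textbf{Step 1: Bound the error in one round.} Fix $t$ and consider the values $w_0,\dots,w_J$ computed for $u_t$. Each $w_j$ lies between $w_{j-1}$ and $s_{t,j}(u_t)$, so all of them lie in $[-1,1]$. Call scale $j$ \emph{bad} if $|s_{t,j}(u_t)-g_t|>3h_j$. In that case $\phi_{t,j}=1$.

We have $|w_0-g_t|\le3h_0$. If $|w_{j-1}-g_t|\le3h_{j-1}$ and scale $j$ is not bad, then $|s_{t,j}(u_t)-w_{j-1}|\le9h_j$. Hence $w_j=s_{t,j}(u_t)$ and $|w_j-g_t|\le3h_j$. So if no scale is bad, then $|w_J-g_t|\le3h_J\le3\varepsilon$. If $j$ is the first bad scale, then $|w_J-g_t|\le3h_{j-1}+9\sum_{i\ge j}h_i\le24h_j$. Since $h_j^2=Bp_j$, in both cases
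\[
\big(\widehat f_t(u_t)-g_t\big)^2\le9\varepsilon^2+576B\sum_{j=1}^Jp_j\phi_{t,j}.
\]

\textbf{Step 2: Bound the total error.} Take the guide $\gamma_t=g_t$. Lemma~\ref{lem:teacher} gives $\Psi\esi36$. By Step 1, the inequality $T\varepsilon^2\le BR$, and Lemma~\ref{lem:student} averaged over $j$,
\[
\frac{\Err(T)}{JBR}\le2\Psi+18+\frac{1152}J\sum_{j=1}^J\frac1R\sum_tp_j\phi_{t,j}\ \esi\ C(1+\Psi)\ \esi\ 37C .
\]
Also $JBR\le(C_0+1)J^3R^3/\rho^2+JT\varepsilon^2$. Both error bounds follow once $C_1$ is large enough in terms of $C_0$.

\textbf{Step 3: Construct a reference run.} Let $\Sigma$ consist of the client's seed and all of the forecaster's seed except the part used to draw the labels $z_t$. The forecasts are a function of $\Sigma$ and $(z_t)_t$. Given $\Sigma$ and $z_1,\dots,z_{t-1}$, the label $z_t$ has law $\Coin(f^\star(u_t))$. So the joint law of $\Sigma$ and the forecasts is unchanged if we generate the labels as follows. Take independent uniform variables $W_t\in[0,1]$, independent of $\Sigma$, and set $z_t=2$ if $W_t\le1/2+f^\star(u_t)/4$ and $z_t=-2$ otherwise.

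The \emph{reference run} uses the same $\Sigma$ and $(W_t)_t$, and operates its teachers as usual. Its students are guided by $\bar g_t$, the average of $g_t$ over $W_1,\dots,W_{t-1}$ with $u_1,\dots,u_t$ and $I_1,\dots,I_{t-1}$ held fixed. This is a fixed function of those queries and indices, so it is a guide. By induction on $t$, the queries, student lists and forecasts of the reference run are functions of $\Sigma$ alone. Consequently $\bar g_t=\E[g_t\mid\Sigma]$.

It suffices to show that a real run announces the reference forecasts with probability at least $1-\rho/2$. Two runs share $\Sigma$, so a union bound then gives $\rho$-replicability. From now on, all quantities refer to the reference run.

\textbf{Step 4: Bound the variance of the teachers.} Given $\Sigma$, the queries and the indices $I_t$ are fixed. Different teachers then depend on disjoint sets of the variables $W_s$, so $g_{t,1},\dots,g_{t,B}$ are conditionally independent. Since $\mu_t$ is a function of $\Sigma$, Lemma~\ref{lem:teacher} gives
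\begin{equation}
\label{eq:var}
\E\sum_t(g_t-\bar g_t)^2=\frac1{B^2}\sum_{t,b}\E\,\mathrm{Var}(g_{t,b}\mid\Sigma)\le\frac1{B^2}\sum_{t,b}\E(g_{t,b}-\mu_t)^2\le36R .
\end{equation}
By Jensen's inequality and the same lemma, $\E\sum_t(\bar g_t-\mu_t)^2\le36BR$. Write $\bar\phi_{t,j}:=\phi(|s_{t,j}(u_t)-\bar g_t|/h_j)$. Lemma~\ref{lem:student} with the guide $\bar g_t$ gives
\begin{equation}
\label{eq:upd}
\E\sum_tp_j\bar\phi_{t,j}\le CR\qquad\text{for every }j .
\end{equation}

\textbf{Step 5: Bound the probability of divergence.} Let $F_{t,j}$ be the event that using $g_t$ instead of $\bar g_t$ in round $t$ would change whether student $j$ is updated, or would change the value $v$ in its update. If no $F_{t,j}$ occurs, then by induction on $t$ the real run has the same queries, lists and forecasts as the reference run.

Put $e_{t,j}:=|g_t-\bar g_t|/h_j$, and condition on everything before $\xi_{t,j}$ and the grid shift are drawn. The function $\sqrt\phi$ is $1$-Lipschitz. So the update decision changes with probability at most $p_j\big(2\bar\phi_{t,j}^{1/2}e_{t,j}+e_{t,j}^2\big)$. The reference run updates with probability $p_j\bar\phi_{t,j}$. Independently of this, the shifted grid rounds $g_t$ and $\bar g_t$ differently with probability at most $6e_{t,j}$. Since $\bar\phi_{t,j}\le\bar\phi_{t,j}^{1/2}$,
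\[
\Prob(F_{t,j})\le\E\Big[p_j\big(8\bar\phi_{t,j}^{1/2}e_{t,j}+e_{t,j}^2\big)\Big].
\]
Now $p_je_{t,j}^2=(g_t-\bar g_t)^2/B$. The Cauchy--Schwarz inequality, together with \eqref{eq:var} and \eqref{eq:upd}, gives
\[
\sum_{j=1}^J\sum_t\Prob(F_{t,j})\le J\Big(8\sqrt{CR}\sqrt{\frac{36R}B}+\frac{36R}B\Big)\le\frac{(48\sqrt C+36)JR}{\sqrt B}\le\frac{(48\sqrt C+36)\rho}{\sqrt{C_0}} .
\]
The constant $C$ does not depend on $C_0$. Choosing $C_0=4(48\sqrt C+36)^2$ makes the right side equal to $\rho/2$. \qed

\section{Black-Box Reduction Proof}
\label{app:wrap}

\subsection{Proof of Theorem~\ref{thm:wrap}}

\textbf{Step 1: Replicability.} The wrapper, the base algorithm and the adversary together form a client of \RepReg, because their choices depend only on their seeds and on earlier forecasts. If the forecasts of two runs agree, so do the actions. Theorem~\ref{thm:reg} gives $\rho$-replicability.

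\textbf{Step 2: Pass to the kept rounds.} Let $\mathcal T$ be the set of rounds appended to $\mathcal H$. Let $\Delta_t\in[0,2]$ be the regret in round $t$. Put $d_t:=\widehat f_t(u_t)-\mu_t$ and $V:=\sum_{t\in\mathcal T}d_t^2$. Round $t$ is kept with probability $q$, after $\Delta_t$ and $d_t$ are determined. By Theorem~\ref{thm:reg} and Lemma~\ref{lem:sum}, with probability at least $1-4\delta$ all of the following hold:
\[
\Err(T)\le\cE\lambda,\qquad V\le2q\,\Err(T)+4\lambda,\qquad|\mathcal T|\le H,\qquad q\,\Reg(T)\le2\sum_{t\in\mathcal T}\Delta_t+4\lambda .
\]
On this event $V\le6R\lambda$. Let $F$ be the event that the regret on the first $\min\{H,|\mathcal T|\}$ kept rounds exceeds $\Gamma$. It remains to show that $F\cap\{V\le6R\lambda\}$ has probability at most $\delta$.

\textbf{Step 3: Change of measure.} Let $\Q$ be the law of the transcript of the process, including the values $\widetilde r_t$. Let $\Prob_0$ be its law when each $\widetilde r_t$ is instead drawn from $\mathcal N(\mu_t,1)$.

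The decision to keep a round is independent of everything that precedes it, so we may make it at the start of the round. Under $\Prob_0$, the kept rounds are then an interaction of $\cA$ with Gaussian rewards of mean $f^\star$. Its contexts come from an adaptive adversary, which simulates the discarded rounds itself. If fewer than $H$ rounds are kept, we extend the interaction arbitrarily, which cannot decrease its regret. Hence $\Prob_0(F)\le e^{-8R\lambda}$.

The likelihood ratio is $\Lambda:=d\Q/d\Prob_0=\exp\sum_{t\in\mathcal T}\big(d_t(\widetilde r_t-\mu_t)-d_t^2/2\big)$. The variable
\[
\Lambda^2e^{-V}=\exp\sum_{t\in\mathcal T}\big(2d_t(\widetilde r_t-\mu_t)-2d_t^2\big)
\]
has mean one under $\Prob_0$. By the Cauchy--Schwarz inequality,
\[
\Q\big(F\cap\{V\le6R\lambda\}\big)\le\Big(\Prob_0(F)\;\E_{\Prob_0}\big[\Lambda^2\mathbf 1\{V\le6R\lambda\}\big]\Big)^{1/2}\le e^{-4R\lambda}e^{3R\lambda}\le\delta .
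\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:lin}}

Use the Vovk--Azoury--Warmuth oracle, with $R=1+4d\ln(1+T/d)$. If $R>T/4$, the claimed bound exceeds $2T$, and it suffices to keep the history $\mathcal H$ empty. Otherwise Remark~\ref{rem:real} gives $1/q=\tO(d^2/\rho^2)$. By \citet[Theorem 3]{abbasi}, LinUCB with regularization one and confidence parameter $\delta_0$ is $(H,\Gamma,\delta_0)$-good with
\[
\Gamma=C\sqrt{dH\ln(2+H)\big(d\ln(2+H)+\ln(1/\delta_0)\big)} .
\]
For $\delta_0=e^{-8R\lambda}$ this is $\tO(d\sqrt H)$. If $qT\ge1$, then $H=\tO(qT)$, and Theorem~\ref{thm:wrap} gives regret $\tO(d\sqrt{T/q})$. If $qT<1$, the regret is at most $2T\le2\sqrt{T/q}$. Both bounds are $\tO(d^2\sqrt T/\rho)$. \qed

\section{Replicable Contextual Bandit Proof}
\label{app:cb}

\subsection{Proof of Theorem~\ref{thm:cb}}

\textbf{Step 1: Replicability.} The sampling rule and the adversary form a client of \RepReg. The actions are functions of the seeds and the forecasts, so Theorem~\ref{thm:reg} applies.

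\textbf{Step 2: Regret.} We include the argument of \citet{foster} for completeness. Fix a round and drop $t$ and $x_t$ from the notation. Let $a^\star$ be an optimal action, and put $d(a):=\widehat f(a)-f^\star(a)$ and $V:=\sum_a\pi(a)d(a)^2$. The conditional expected regret of the round equals
\[
\sum_a\pi(a)\widehat\Delta(a)+\sum_a\pi(a)d(a)-d(a^\star)-\widehat\Delta(a^\star).
\]
The first term is at most $K/\gamma$. The second is at most $\sqrt V\le\frac1{2\gamma}+\frac\gamma2V$. The third satisfies
\[
-d(a^\star)\le\frac1{2\gamma\pi(a^\star)}+\frac\gamma2\pi(a^\star)d(a^\star)^2\le\frac K{2\gamma}+\frac{\widehat\Delta(a^\star)}2+\frac\gamma2V .
\]
The total is at most $2K/\gamma+\gamma V$. Summing over rounds gives $\E[\Reg(T)]\le2KT/\gamma+\gamma\,\E[\Err(T)]\le2\sqrt{2KT\cE}$.

\textbf{Step 3: The two special cases.} For (a), use exponential weights with $R=18\ln|\cF|$ and $\varepsilon=T^{-1/2}$ in \eqref{eq:E}. For (b), put $\varepsilon:=(\rho^2T)^{-1/(3p+2)}\le1/2$ and use exponential weights on an $\varepsilon$-cover. Then Assumption~\ref{asmp:oracle} holds with $R=\cO(\varepsilon^{-p})$. Since $\varepsilon^{-3p}/\rho^2=T\varepsilon^2$, we get $\cE=\cO(T\varepsilon^2\ln^3T)$. The regret is therefore $\cO(\sqrt K\,T\varepsilon\ln^{3/2}T)$. \qed

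\section{Lower Bound Proof}
\label{app:lb}

Let $\tau:=\lfloor T/m\rfloor$. The hypotheses of Theorem~\ref{thm:lb} give $m\tau\ge T/2$, $G\ge1$ and $G\ge m/(168\rho)$. Therefore
\begin{equation}
\label{eq:step}
\frac\Delta G\le\frac14\sqrt{\frac{Km}T}\le\frac14\sqrt{\frac K\tau}.
\end{equation}
For a single context, let $(k,\theta)$ denote the instance in which action $k$ has mean $\theta$ and all other actions have mean zero. Define a prior $\Pi$ as follows. The action $k$ is uniform on $[K]$. Independently, with probability $1/3$ each, $\theta$ is $0$, or $\Delta$, or uniform on $\{\Delta/G,\dots,\Delta\}$.

\begin{lemma}[\textbf{One context}]
\label{lem:one}
Draw an instance from $\Pi$. Run any randomized algorithm on it twice for $\tau$ rounds, with independent rewards and \emph{independent} internal randomness. Let $\mathrm{dis}$ be the probability that the two action sequences differ, and let $\mathrm{reg}$ be the expected regret of one run. Then
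\[
21G\cdot\mathrm{dis}+\frac{54}{\tau\Delta}\,\mathrm{reg}\ge1 .
\]
\end{lemma}

\begin{proof}
If the runs differ with probability at least $1/3$ on the zero instance, then $\mathrm{dis}\ge1/9$ and the claim holds. Otherwise they agree there with probability more than $2/3$. Some action sequence $\omega$ then has probability more than $2/3$ on the zero instance.

Let $\mathcal K$ consist of the $\lfloor K/2\rfloor\ge K/3$ actions played least often in $\omega$. Each of them is played at most $\tau/(\lceil K/2\rceil+1)\le\min\{\tau/2,2\tau/K\}$ times. Fix $k\in\mathcal K$, and let $P(\theta)$ be the probability of $\omega$ on the instance $(k,\theta)$.

Generate the rewards of each action in advance. Whether the algorithm plays $\omega$ depends on the rewards of action $k$ only through the first $\lfloor2\tau/K\rfloor$ of them. The KL divergence between $\pm1$ variables with means $\theta,\theta'\in[0,1/2]$ is at most $\frac43(\theta-\theta')^2$. By Pinsker's inequality and \eqref{eq:step}, adjacent points $\theta,\theta'$ of the grid $\{0,\Delta/G,\dots,\Delta\}$ satisfy
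\[
|P(\theta)-P(\theta')|\le\sqrt{\frac12\cdot\frac{2\tau}K\cdot\frac43\cdot\frac K{16\tau}}=\frac1{\sqrt{12}}<\frac13 .
\]
Let $\mathrm{dis}_k$ and $\mathrm{reg}_k$ be the two quantities of the lemma conditioned on $k$. There are two cases.

If $P(\Delta)\ge1/3$, then $\mathrm{reg}_k\ge\frac13\cdot\frac13\cdot\frac{\tau\Delta}2=\frac{\tau\Delta}{18}$, because $\omega$ plays $k$ in at most half of the rounds.

If $P(\Delta)<1/3$, then, since $P(0)>2/3$, some positive grid point has $P(\theta)\in[1/3,2/3]$. At that point exactly one of the two runs plays $\omega$ with probability at least $4/9$. So $\mathrm{dis}_k\ge\frac4{27G}\ge\frac1{7G}$.

In both cases $7G\,\mathrm{dis}_k+18\,\mathrm{reg}_k/(\tau\Delta)\ge1$. The claim follows because $\Prob(k\in\mathcal K)\ge1/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\textbf{Step 1: Isolate one context.} Draw the instances of the $m$ contexts independently from $\Pi$. This gives a random $f^\star\in\cF_{m,\Delta,G}$. Run the algorithm twice on it with a shared seed. Let block $i$ be the $\tau$ rounds assigned to context $i$, and let $\Reg_i$ be the regret of the first run in this block. Let $E_i$ be the event that the actions of the two runs agree in the first $i$ blocks, with $E_0$ the sure event.

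Condition on the seed, on the instances of contexts $1,\dots,i-1$, and on the actions of both runs in the first $i-1$ blocks. Given the seed and these instances, the two runs are independent and identically distributed over those blocks. On $E_{i-1}$ we have conditioned both on the same action sequence. So their reward histories are still independent and identically distributed. They are also independent of the instance of context $i$, which still has law $\Pi$.

On $E_{i-1}$, block $i$ therefore consists of two independent runs of a single randomized algorithm, whose internal randomness is the earlier reward history. We apply Lemma~\ref{lem:one}, integrate over $E_{i-1}$, and use $\Reg_i\ge0$ to obtain
\[
21G\,\Prob(E_{i-1}\setminus E_i)+\frac{54}{\tau\Delta}\E[\Reg_i]\ge\Prob(E_{i-1})\ge1-\rho\ge\frac12 .
\]

\textbf{Step 2: Sum over contexts.} The events $E_{i-1}\setminus E_i$ are disjoint, and their union has probability at most $\rho$. Since $21G\rho\le m/4$, summing over $i$ gives
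\[
\E[\Reg(T)]\ge\frac{\tau\Delta}{54}\Big(\frac m2-\frac m4\Big)=\frac{m\tau\Delta}{216}\ge\frac{T\Delta}{432}.
\]
Some $f^\star$ in the support of the prior has at least this expected regret. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

(a) The upper bound follows from Theorem~\ref{thm:cb}(a) and $\Reg(T)\le2T$. For the lower bound, put $m:=\min\{T,\lfloor L/\ln(KT/\rho)\rfloor\}\ge42$ and take the largest $\Delta$ allowed in Theorem~\ref{thm:lb}. The class $\cF_{m,\Delta,G}$ has $(KG+1)^m\le(KT/\rho)^m\le e^L$ elements. Its minimax regret is at least $c\min\{T,\sqrt{KTm^3}/\rho\}$. If $m=T$, this is $cT$. Otherwise $m\ge L/(2\ln(KT/\rho))$. The claim follows in both cases.

(b) For fixed $d$, the class has sup-norm covers of log-size $\cO(\varepsilon^{-d})$ \citep{kt}. Theorem~\ref{thm:cb}(b) with $p=d$ gives the upper bound.

For the lower bound, put $\ell:=\lceil(\rho^2T)^{1/(3d+2)}\rceil$, $m:=\ell^d$ and $\Delta:=1/(672\ell)$. When $\rho^2T$ is large enough in terms of $d$, we have $42\le m\le T$. The condition on $\Delta$ in Theorem~\ref{thm:lb} holds because $\ell^{3d+2}\ge\rho^2T$. Identify the $m$ contexts with the points of $\{1/\ell,2/\ell,\dots,1\}^d$. Distinct points are at distance at least $1/\ell\ge\Delta$. So each member of $\cF_{m,\Delta,G}$ is $1$-Lipschitz on these points, and it extends to a member of $\cF$. Theorem~\ref{thm:lb} now gives
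\[
\mathfrak M_\rho(\cF)\ge\frac{T\Delta}{432}\ge c\,T(\rho^2T)^{-\frac1{3d+2}}=c\,T^{\frac{3d+1}{3d+2}}\rho^{-\frac2{3d+2}} .
\]
This completes the proof. \qed

\end{document}
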